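# The Price of Consistent Average Embeddings: Keeping the Recommendations of a Regular Catalog Takes Θ(k log² N) Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommender systems often represent a collection of $k$ items by the average of their embeddings. This average is *consistent* when its nearest neighbors are the items it summarizes. Bendada et al. found real-world averages to be largely inconsistent and proposed modifying the embeddings. We ask whether this can be done without changing what the averages recommend, and call *fidelity* the fraction of the original top-$k$ recommendations that survives. We consider uniformly random collections from $N\gg k^2$ items, with $k\to\infty$, and original catalogs satisfying an explicit regularity condition, met by a range of isotropic and anisotropic random models. For every re-embedding in dimension $o(k\log^2N)$, we prove that consistency and fidelity sum to at most $1+o(1)$. If the original dimension is at most $k\log^2N$, the least dimension in which both reach $1-\varepsilon$ is $\Theta(k\log^2N/\varepsilon)$, for fixed $\varepsilon\le1/3$. Consistency alone is attainable in dimension $O(k\log N)$.

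## 1 Introduction

Users, playlists and listening sessions are commonly represented by averages of item embeddings. Such a vector should stay close to the items it summarizes, and its other neighbors should be the items worth recommending. Bendada et al. [3] introduced a score, $\mathrm{Consistency}_k$, for the first requirement. For small $k$, they found it close to 1 on embeddings with i.i.d. coordinates, but no higher than 14% on three music catalogs from Deezer. They suggested closing this gap by projecting or regularizing real embeddings toward the i.i.d. model.

Consistency alone is easy to obtain: replace the catalog by independent random vectors in dimension $O(k\log N)$. This discards everything the system has learned. The substantive question is whether averages can be made consistent *while keeping their recommendations*. An impossibility result has to cover every possible modification, including nonlinear maps and retraining from scratch.

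We answer this question, up to constant factors, for the *regular* catalogs defined in Section 3.1, with uniformly random collections, $k\to\infty$ and $N/k^2\to\infty$. Our contributions are the following.

- First, we prove that in dimension $o(k\log^2N)$, consistency and fidelity to a regular catalog sum to at most $1+o(1)$. A re-embedding that becomes almost perfectly consistent therefore loses almost all the original recommendations. No assumption is placed on the new embeddings.
- Second, for regular catalogs of dimension at most $k\log^2N$ and fixed $\varepsilon\le1/3$, we show that $\Theta(k\log^2N/\varepsilon)$ dimensions are necessary and sufficient for both scores to reach $1-\varepsilon$. Appending sparse identity codes attains this order.
- Third, we show that the logarithmic factors come from using the same vectors for averaging and for retrieval. With two separate embedding tables, $O(k/\varepsilon)$ extra dimensions suffice for every catalog.

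Section 2 defines the problem and Section 3 states the main results. Section 4 gives constructions for arbitrary catalogs and discusses the scope of the results, and Section 5 concludes.

## 2 Problem Formulation and Evaluation

### 2.1 Preliminaries

**2.1.1 Mathematical Notation.** Items are indexed by $[N]=\{1,\dots,N\}$, with $N\ge2k$, and we write $L=\ln N$. A *catalog* of dimension $d$ is a family $\mathcal X=(x_i)_{i\in[N]}$ in $\mathbb R^d$. A *collection* is a $k$-subset $U\subset[N]$, and its elements are its *members*.

The *score* of item $i$ is $\sum_{j\in U}\langle x_i,x_j\rangle$, which is $k$ times its similarity to the average embedding of $U$. Items are ranked by decreasing score, with ties broken by index. We write $\mathrm{Top}_{\mathcal X}(U)$ for the first $k$ items and $\mathrm{Rec}_{\mathcal X}(U)$ for the first $k$ non-members.

**2.1.2 From Mathematics to Recommender Systems.** If $U$ is a listening history, $\mathrm{Rec}_{\mathcal X}(U)$ is the list of new tracks shown to the user. We denote the original catalog by $\mathcal Y=(y_i)\subset\mathbb R^r$, and a proposed replacement by $\mathcal X\subset\mathbb R^d$.

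### 2.2 Problem Formulation

**2.2.1 Can Consistency Be Repaired?** Given $\mathcal Y$, we seek a catalog $\mathcal X$ whose averages rank the members first and the original recommendations next. The new catalog may depend on $k$ and on all of $\mathcal Y$. Only rankings are constrained, so its similarities need not be numerically close to the original ones.

**2.2.2 Related Work.** Recovering a typical set from the sum of its vectors by thresholding, in dimension $O(k\log N)$, is well understood in sparse recovery [8], vector symbolic architectures [6] and feature superposition [10].

Other work asks that every set be retrievable. Weller et al. [17] and Bangachev et al. [2] study margins with freely chosen queries. Wang et al. [15] show that $2k$ dimensions suffice with free queries, and $O(k^2\log N)$ with averages. Garg, Kleinberg and Peng [9] prove a lower bound of order $k^2\log(N/k)/\log k$ for worst-case linear readout. These results do not constrain the ranking of non-members.

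Sao [13] studies top-$k$ overlap under random projections, with no consistency requirement. Closest in spirit, Nurisso et al. [11] derive a trade-off between identification and generalization for similarity functions of finite resolution. To our knowledge, the dimension needed to combine consistency with prescribed recommendations has not been studied.

Our proofs use several classical ideas: Lindeberg replacement [5], Esseen's concentration inequality [7], and trace bounds on rank, as in Welch [16] and Alon [1]. Our sparse codes are those of Bloom filters [4], which Serrà and Karatzoglou [14] used in recommendation.

### 2.3 Problem Evaluation

For a uniformly random collection $U$, let

$$
\mathrm{Consistency}_k(\mathcal X)=\frac{\mathbb E\,|\mathrm{Top}_{\mathcal X}(U)\cap U|}{k},\qquad
\mathrm{Fidelity}_k(\mathcal X,\mathcal Y)=\frac{\mathbb E\,|\mathrm{Rec}_{\mathcal X}(U)\cap \mathrm{Rec}_{\mathcal Y}(U)|}{k}. \tag{1}
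$$

The first score is the one defined in [3]. The second is the expected fraction of the original recommendations that $\mathcal X$ keeps.

## 3 A Theoretical Analysis of Consistency and Fidelity

This section states and interprets the results. Their proofs are in the appendices.

### 3.1 Setting and Assumptions

We consider sequences of problems with $k\to\infty$ and $N/k^2\to\infty$. A quantity is *negligible* if it is $O(L^{-p})$ for every fixed $p$. When $N$ is polynomial in $k$, every negative power of $k$ is negligible.

Let $J$ be uniform on $[N]$. Put $K_i(j)=\langle y_i,y_j\rangle$ for $j\ne i$, and $K_i(i)=0$. We call $\mathcal Y$ **regular** if, after multiplying all its vectors by a common scalar, there is a negligible $\omega$ such that, for all $i,j,l$,

$$
|K_i(j)|\le\omega,\qquad |k\,\mathbb E K_i(J)|\le\omega,\qquad \big|k\,\mathbb E[K_i(J)K_l(J)]-\mathbf 1_{i=l}\big|\le\omega, \tag{R1}
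$$

and

$$
\max_i\|y_i\|^2=o(\sqrt L). \tag{R2}
$$

Under (R1), non-member scores are nearly centered, equally spread and nearly uncorrelated, and no single member dominates them. The highest scores then have order $\sqrt L$. Condition (R2) says that self-similarity is too small to lift a member that high, which is the defect to be repaired.

**Proposition 1.** *Let $y_i=\Sigma^{1/2}v_i$, where the coordinates of all the $v_i$ are i.i.d. with a fixed centered, unit-variance, sub-Gaussian law. Suppose that $\|\Sigma\|^2/\operatorname{tr}\Sigma^2$ is negligible and that $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2=o(kL)$. Then $\mathcal Y$ is regular with probability tending to 1.*

For example, take the centered sub-Gaussian case of the model in [3], with $N=k^3$ and $\sqrt k\le r\le k$.

### 3.2 Main Results and Interpretations

**Theorem 2.** *For every $\eta>0$ there is $c(\eta)>0$ with the following property. Let $\mathcal Y$ be regular and fix $\varepsilon\in(0,1]$. For all large $k$, every catalog $\mathcal X\subset\mathbb R^d$ with*

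$$
\mathrm{Consistency}_k(\mathcal X)+\mathrm{Fidelity}_k(\mathcal X,\mathcal Y)\ge1+\eta
\quad\text{and}\quad
\mathrm{Fidelity}_k(\mathcal X,\mathcal Y)\ge1-\varepsilon
$$

*satisfies*

$$
d\ \ge\ c(\eta)\,\frac{k\ln^2N}{\varepsilon}.
$$

*This remains true if arbitrary item biases are added to the scores of $\mathcal X$.*

The biases $-k\|x_i\|^2/2$ give ranking by Euclidean distance to the average, so that choice is covered too. The next result shows that Theorem 2 is tight in two senses.

**Theorem 3.** *Let $\mathcal Y$ be regular, of dimension $r$.*

*(a) Suppose $r+\lceil64kL\rceil+1\le d=o(kL^2)$. Every $\mathcal X\subset\mathbb R^d$ satisfies*

$$
\mathrm{Consistency}_k(\mathcal X)+\mathrm{Fidelity}_k(\mathcal X,\mathcal Y)\le1+o(1),
$$

*and every pair of scores $(p,1-p)$, with $p\in[0,1]$, is attained up to $o(1)$.*

*(b) Suppose $r\le kL^2$ and fix $\varepsilon\in(0,1/3]$. For large $k$, the least dimension in which both scores can reach $1-\varepsilon$ lies between two positive absolute constants times $kL^2/\varepsilon$.*

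Throughout the range in (a), extra dimensions do not improve the trade-off. An optimal strategy there splits the catalog in two: some items are recognized as members and never recommended, and the others keep their original scores. Doing better requires a dimension of order $k\log^2N$.

The two logarithms have different origins. In the units of (R1), the $k$-th and $2k$-th recommendations are separated by a score gap $w\asymp L^{-1/2}$, whereas a member needs a lift $\lambda\asymp L^{1/2}$. A lift of $\lambda$ in dimension $d$ typically perturbs other scores by $\lambda\sqrt{k/d}$. For consistency, this perturbation must be below $\lambda/\sqrt L$, giving $d\gtrsim kL$. For fidelity, it must be below $w$, giving $d\gtrsim kL^2$.

This heuristic assumes that $\mathcal X$ is $\mathcal Y$ plus well-behaved noise. Most of the proof of Theorem 2 consists in deriving such a structure from partial agreement of rankings alone.

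## 4 From Theory to Practice

### 4.1 Constructions for Arbitrary Catalogs

The following results are non-asymptotic and require no regularity. For a collection $U$, let $\tau_1$ and $\tau_k$ be the highest and the $k$-th highest $\mathcal Y$-scores of non-members. Given $w>0$ and an integer $s\ge1$, call $U$ *$(w,s)$-resolved* if:

- for each integer $t\ge1$, at most $4^tk$ non-members have score at least $\tau_k-tw$;
- every member has score greater than $\tau_1-sw$.

Both conditions can be checked on sampled collections.

**Proposition 4.** *Suppose $U$ is $(w,s)$-resolved with probability at least $1-\delta$, and let $0<\varepsilon\le1/2$. One can append $s\lceil5ks/\varepsilon\rceil$ coordinates to $\mathcal Y$, with $s$ of them nonzero for each item, so that consistency and fidelity are both at least $1-\delta-\varepsilon$.*

For regular catalogs, $s=O(L)$ suffices. With fewer dimensions, one can still choose which items to make consistent.

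**Proposition 5.** *For every $\mathcal Y$ and every $A\subset[N]$, some catalog of dimension $r+\lceil64kL\rceil+1$ has consistency at least $(|A|-2)/N$ and fidelity at least $1-\mathbb E|\mathrm{Rec}_{\mathcal Y}(U)\cap A|/k-2/N$.*

Finally, consider *untied* embeddings, with scores $\sum_{j\in U}\langle x_i,x'_j\rangle$ computed from two tables. The definitions in (1) apply unchanged.

**Proposition 6.** *For every $\mathcal Y$ and $\varepsilon>0$, some untied embedding of dimension $r+3\lceil2k/\varepsilon\rceil$ has consistency and fidelity at least $1-\varepsilon$.*

The rank of the score matrix therefore cannot explain Theorem 2 by itself. Positive semidefiniteness is essential.

### 4.2 Discussion

Projection, regularization, centering and whitening all produce a catalog of the original dimension. If $\mathcal Y$ is regular and $r=o(kL^2)$, any consistency they achieve costs at least the same amount of fidelity, up to $o(1)$. Widening the embeddings or untying them avoids this cost.

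These conclusions have limits. The lower bound is asymptotic, and we report no experiments. Fidelity measures whether recommendations stay the same, and different recommendations may still be good ones. The construction in Proposition 6 uses large coordinates and is intended as a separation result.

We also do not claim that the Deezer catalogs are regular. Some assumption on $\mathcal Y$ is necessary: if almost all recommendations go to $o(N)$ items, Proposition 5 brings both scores close to 1 with $O(kL)$ extra dimensions.

## 5 Conclusion

For regular catalogs, making averages consistent while keeping their recommendations requires order $k\log^2N$ dimensions, a logarithmic factor more than suffices for consistency alone. Below that scale, the two scores sum to at most $1+o(1)$. Above it, sparse identity codes attain the optimal order. Natural next cases are catalogs of very low intrinsic dimension and collections of related items.

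# Appendix

## A Proof of Proposition 1

Rescale so that $k\operatorname{tr}\Sigma^2=1$, and put $\gamma=k\|\Sigma\|^2$. Then $\gamma$ is negligible and $\operatorname{tr}\Sigma=o(\sqrt L)$. Since $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$, we eventually have $\gamma\ge1/(kL)$, so $1/k$ is negligible too.

The Hanson–Wright inequality [12] states that $|v^\top Mv-\operatorname{tr}M|\le C(\sqrt t\,\|M\|_F+t\|M\|)$ with probability at least $1-2e^{-t}$. Taking $t=2L$ gives, with high probability and for all $i$,

$$
k\,v_i^\top\Sigma^2v_i=1+O(\sqrt{L\gamma}),\qquad \|y_i\|^2\le\operatorname{tr}\Sigma+O(L/\sqrt k).
$$

This proves (R2). Conditionally on $v_i$, sub-Gaussian tail bounds give, for $l\neq i$,

$$
|K_i(l)|=O(\sqrt{L/k}),\qquad k|v_i^\top\Sigma^2v_l|=O(\sqrt{L\gamma}).
$$

Conditionally on $v_i,v_l$, the terms indexed by $j\notin\{i,l\}$ in an average over $J$ are independent. Sub-Gaussian and Bernstein bounds give

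$$
k\,\mathbb E_JK_i(J)=O(\sqrt{kL/N}),\qquad k\,\mathbb E_J[K_i(J)K_l(J)]=k\,v_i^\top\Sigma^2v_l+O(\sqrt{L/N}),
$$

including when $i=l$. With large enough constants, each of these conditional bounds fails with probability at most $N^{-3}$. A union bound proves (R1). ∎

## B Proof of Theorem 2

Replacing $\eta$ by $\eta/5$, assume that the two scores sum to at least $1+5\eta$, so that $\eta\le 1/5$. Constants $c,C>0$ depend only on $\eta$ and may change between occurrences. All $o(1)$ and negligible terms are uniform in $\mathcal X$ and in the item indices.

We first replace the random top-$k$ threshold by the score of one fixed item. We then show that many rows of the new similarity matrix have small residual noise, a large diagonal entry and a light positive tail. A rank bound finishes the proof.

### B.1 Preliminaries

**Reductions.** Add to the item biases a tiny term decreasing in the index. This makes all rankings strict without changing them. Then perturb the vectors slightly, so that for all $i\ne o$ the $N$ numbers $\langle x_i-x_o,x_j\rangle$ are distinct.

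Draw $\mathbf J=(J_1,\dots,J_k)$ independently and uniformly from $[N]$. With probability $1-o(1)$ the draws are distinct, and then they form a uniform collection $U$. Otherwise, set the lists Top and Rec to be empty. This changes the scores in (1) by $o(1)$. Let $W_i$ be the $\mathcal X$-score of $i$, including its bias, and let

$$
Z_i=\sum_{t=1}^kK_i(J_t).
$$

For a non-member, $Z_i$ is its $\mathcal Y$-score.

Condition (R1) forces $k\omega^2\ge1-\omega$. Thus $1/k$ is negligible, and we may assume $\omega\ge k^{-1/2}$. Set $\Lambda=\omega^{-1/10}$, which grows faster than every power of $L$.

Let $Z$ collect the variables $Z_i$ of at most three distinct items, and let $K$ collect the corresponding $K_i$. Taylor expansion and (R1) give

$$
\mathbb E e^{\langle u,Z\rangle}\le2e^{\|u\|^2/2}\qquad(\|u\|\le3\sqrt L). \tag{2}
$$

The same holds if some summands are omitted or replaced by independent $\mathcal N(0,I/k)$ vectors.

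**Heights.** Let $G$ be standard normal and define $z$ by $\mathbb P(G\ge z)=k/N$. Then $(1-o(1))L\le z^2\le2L$ and $N/k\asymp ze^{z^2/2}$. The *height* of item $i$ is

$$
h_i=z(Z_i-z).
$$

Let $\nu$ be $N/k$ times the law of $z(G-z)$, and let $\ell=\lceil10\ln L\rceil$. We have $\nu([0,\infty))=1$, and $\nu$ has density $(1+o(1))e^{-h}$ on $|h|\le\ell+1$. By (2),

$$
\tfrac Nk\,\mathbb P(h_i\ge t)\le Cze^{-t}\qquad(t\in\mathbb R). \tag{3}
$$

The next lemma replaces the original scores by Gaussians while leaving other, possibly heavy-tailed, sums unchanged.

**Lemma 7.** *Let $Q:[N]\to\mathbb R^2$ and $\xi=\sum_tQ(J_t)$. Suppose that $B\subset[N]$ satisfies*

$$
k\,\mathbb P(J\in B)+k\,\mathbb E[\|Q(J)\|^2\mathbf 1_{J\notin B}]\le C\Lambda,
$$

*and put $\rho=\|k\,\mathbb E[K(J)Q(J)^\top\mathbf 1_{J\notin B}]\|$. Suppose that $F(\zeta,x)$ and its partial derivatives up to order three are bounded by $Me^{\langle u,\zeta\rangle-\|u\|^2/2}$, where $\|u\|\le3\sqrt L$. For a standard Gaussian vector $G$ independent of $\xi$,*

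$$
|\mathbb EF(Z,\xi)-\mathbb EF(G,\xi)|\le CM(\rho+\omega\Lambda).
$$

*Proof.* Replace the summands $K(J_t)$ one at a time by independent $\mathcal N(0,I/k)$ vectors, keeping every $Q(J_t)$. At one step, condition on the other summands, with totals $(\zeta,x)$, and put $M'=Me^{\langle u,\zeta\rangle-\|u\|^2/2}$. Expand $F$ to second order in its first argument. The zeroth-order terms agree, and both expected remainders are $O(M'\omega/k)$.

The Gaussian first-order term has mean zero. For the other one, use

$$
\nabla_\zeta F(\zeta,x+Q)=\nabla_\zeta F(\zeta,x)+\nabla_x\nabla_\zeta F(\zeta,x)\,Q\mathbf 1_{B^c}+O\big(M'(\|Q\|^2\mathbf 1_{B^c}+\mathbf 1_B)\big).
$$

Its inner product with $K$ has mean $O(M'(\rho+\omega\Lambda)/k)$.

In both second-order terms, replace the Hessian at $(\zeta,x+Q)$ by the Hessian at $(\zeta,x)$. The two differ by $O(M'(\|Q\|\mathbf 1_{B^c}+\mathbf 1_B))$, so Cauchy–Schwarz bounds the resulting error by $O(M'\omega\sqrt\Lambda/k)$. The remaining second moments differ by $O(\omega/k)$. Finally, $\mathbb EM'\le2M$ by (2). Summing over the $k$ steps proves the lemma. ∎

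A *cutoff* is a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-\ell-1,\ell+1]$, whose $q$-th derivative is $O(\Lambda^q)$ for $q\le3$. The indicator of any interval $I\subset[-\ell,\ell]$ lies between two cutoffs whose $\nu$-integrals differ negligibly. The $q$-th derivative of $\zeta\mapsto\frac Nk\chi(z(\zeta-z))$ is bounded by $L^C\Lambda^qe^{z\zeta-z^2/2}$.

Apply Lemma 7 with $Q=0$, first to one item and then to two. Uniformly over these intervals,

$$
\tfrac Nk\mathbb P(h_i\in I)-\nu(I)\quad\text{and}\quad
\mathbb E\Big(\tfrac1k\#\{i:h_i\in I\}-\nu(I)\Big)^2\quad\text{are negligible.} \tag{4}
$$

Let $\mathcal P=\{i:h_i\ge0\}$. By (3) and (4), $\mathbb E\big||\mathcal P|-k\big|=o(k)$. Since $K_i(i)=0$, inequality (2) also shows that the expected number of members with height at least $-\ell$ is $o(k)$. Both $\mathcal P\setminus U$ and $\mathrm{Rec}_{\mathcal Y}$ are initial segments of the same ranking of non-members. Hence

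$$
\mathbb E|\mathcal P\,\triangle\,\mathrm{Rec}_{\mathcal Y}|=o(k). \tag{5}
$$

### B.2 Choice of an Anchor

Put $b=\ln(4/\eta)>1$. For an item $o$, let $\mathcal E_o$ be the event that $h_o\in[0,b]$ and

$$
\begin{aligned}
\#\{t:W_{J_t}>W_o\}+\#\{i:h_i\in[0,b],\ W_i>W_o\}&\ge(1+\eta/2)k,\\
\#\{i:h_i\in[-\ell,0),\ W_i>W_o\}&\le3\varepsilon k/\eta.
\end{aligned} \tag{6}
$$

Let $c_U$ and $f_U$ be the two fractions averaged in (1). Their sum is at most 2 and has mean at least $1+4\eta$. So it is at least $1+2\eta$ with probability at least $2\eta$. Markov's inequality, (4) and (5) now show that, with probability at least $\eta$, all the following hold:

- $c_U+f_U\ge1+2\eta$ and $1-f_U\le2\varepsilon/\eta$;
- at most $\eta k/3$ elements of $\mathrm{Rec}_{\mathcal Y}$ have height outside $[0,b]$;
- $|\mathcal P\triangle\mathrm{Rec}_{\mathcal Y}|=o(k)$, and $o(k)$ members have height at least $-\ell$.

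On this event, $\mathrm{Top}_{\mathcal X}$ contains $(1-c_U)k$ non-members, so at least $2\eta k$ elements of $\mathrm{Rec}_{\mathcal X}\cap\mathrm{Rec}_{\mathcal Y}$ lie outside it. Take the last $\lfloor\eta k\rfloor$ elements of this intersection in the $\mathcal X$-ranking. At least $\eta k/2$ of them have height in $[0,b]$.

Each such element $o$ is preceded by at least $c_Uk$ members, and by at least $(f_U-4\eta/3)k$ items with height in $[0,b]$. Every non-member preceding it belongs to $\mathrm{Rec}_{\mathcal X}$. Thus both lines of (6) hold, and $\sum_o\mathbb P(\mathcal E_o)\ge\eta^2k/2$.

By (4), $\mathbb P(\mathcal E_o)\le\mathbb P(h_o\in[0,b])\le k/N$. Consequently, at least $\eta^2N/4$ items satisfy $\frac Nk\mathbb P(\mathcal E_o)\ge\eta^2/4$.

Call $(i,l)$ *inverted* if $h_i\in[0,1]$, $h_l\in[-1,0)$ and $W_i\le W_l$. For distinct draws, this requires $i\in\mathcal P\setminus\mathrm{Rec}_{\mathcal X}$ or $l\in(\mathrm{Rec}_{\mathcal X}\setminus\mathcal P)\cup U$. With high probability, at most $3k$ items have height in $[-1,1]$. By the second-moment bound in (4), exceptional events contribute $o(k^2)$ inversions in expectation. The expected number of inversions is therefore at most $7\varepsilon k^2$.

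By Markov's inequality, we can fix an *anchor* $o$ such that, writing $\mathcal E=\mathcal E_o$ and $\mathbb P_o=\mathbb P(\,\cdot\mid h_o\in[0,b])$,

$$
\mathbb P_o(\mathcal E)\ge\frac{\eta^2}4,\qquad
\frac1N\sum_i\iota_i\le C\varepsilon,\qquad
\iota_i:=\frac{N^2}{k^2}\,\mathbb P\big((i,o)\text{ or }(o,i)\text{ is inverted}\big). \tag{7}
$$

Both $\mathcal E$ and $\mathbb P_o$ are invariant under permutations of the draws.

### B.3 Separating the Original Score from the Noise

For $i\ne o$, write $D_i=W_i-W_o=\sum_tg_i(J_t)$, where $g_i(j)$ is $\langle x_i-x_o,x_j\rangle$ plus a constant accounting for the biases. Let $m_i$ be a median of $g_i(J)$, and put

$$
V_i(\sigma)=k\,\mathbb E\min\{1,(g_i(J)-m_i)^2/\sigma^2\}.
$$

The values of $g_i$ are distinct, so by continuity some $\sigma_i>0$ satisfies $V_i(\sigma_i)=\Lambda$. Define

$$
B_i=\{j:|g_i(j)-m_i|>\sigma_i\},\qquad \bar g_i=(g_i-m_i)\mathbf 1_{B_i^c},
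$$

$$
\alpha_i=k\,\mathbb E[K_i\bar g_i],\qquad\beta_i=k\,\mathbb E[K_o\bar g_i],\qquad
Q_i=\frac{g_i-m_i-\alpha_iK_i-\beta_iK_o}{\sigma_i}.
$$

Cauchy–Schwarz gives $|\alpha_i|,|\beta_i|\le2\sigma_i\sqrt\Lambda$. With $\xi_i=\sum_tQ_i(J_t)$ and $w_i=\alpha_i/z$, we obtain

$$
D_i=T_i+w_ih_i,\qquad T_i=km_i+\alpha_iz+\beta_iZ_o+\sigma_i\xi_i. \tag{8}
$$

Let $R_i$ be $\sigma_iQ_i$ minus one of its medians. Then

$$
\langle x_i-x_o,x_j\rangle=\mathrm{const}_i+\alpha_iK_i(j)+\beta_iK_o(j)+R_i(j). \tag{9}
$$

For distinct $o,i,l$, the pair $Q=(Q_i,Q_l)$ and the set $B=B_i\cup B_l$ satisfy the first hypothesis of Lemma 7. By (R1) and $|\bar g_i|\le\sigma_i$,

$$
k\,\mathbb E[K_pQ_i\mathbf 1_{B^c}]=
\begin{cases}O(\omega\Lambda),&p\in\{o,i\},\\ k\,\mathbb E[K_l\bar g_i]/\sigma_i+O(\omega\Lambda),&p=l.\end{cases}
$$

The first line also holds for $B=B_i$. Thus Lemma 7 applies to $(Z_o,Z_i)$ and $\xi_i$ with $\rho=O(\omega\Lambda)$, for every $i\ne o$.

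The matrix $(k\,\mathbb E[K_lK_p])_{l,p}$ has operator norm at most $1+N\omega$. Therefore

$$
\frac1N\sum_l\big(k\,\mathbb E[K_l\bar g_i]\big)^2\le2\omega\,k\,\mathbb E\bar g_i^2\le2\omega\Lambda\sigma_i^2.
$$

So, for $(Z_o,Z_i,Z_l)$ and $(\xi_i,\xi_l)$, the average of $\rho$ over $(i,l)$ is $O(\sqrt{\omega\Lambda})$.

**Lemma 8.** *Let $I\subset[-\ell,\ell]$ be an interval, and define*

$$
P^\pm(I)=\frac1N\sum_{i\ne o}\int_I\mathbb P_o(T_i+w_ih>\pm\sigma_i\mid\mathcal E)\,\nu(dh).
$$

*Up to negligible errors,*

$$
P^+(I)\le\tfrac1k\,\mathbb E_o\big[\#\{i:h_i\in I,\ W_i>W_o\}\mid\mathcal E\big]\le P^-(I).
$$

*Proof.* Let $\chi$ be a cutoff and $\varphi$ a fixed smooth step function. Set

$$
\Delta_i=\frac Nk\chi(h_i)\,\varphi\Big(\frac{T_i+w_ih_i}{\sigma_i}\Big)-\int\chi(h)\,\varphi\Big(\frac{T_i+w_ih}{\sigma_i}\Big)\nu(dh).
$$

Take a cutoff $\chi_0\ge\mathbf 1_{[0,b]}$. For $i\ne l$, use (8) to view $\frac Nk\chi_0(h_o)\Delta_i\Delta_l$ as a function of $(Z_o,Z_i,Z_l)$ and $(\xi_i,\xi_l)$. It is a sum of four terms, each satisfying Lemma 7 with $M=L^C\Lambda^3$ and some $u\in\{z\}\times\{0,z\}^2$.

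After Gaussian replacement, its expectation is zero: the coordinate $Z_i$ appears only in $\Delta_i$, which integrates to zero over it. Before replacement, its expectation averaged over $i\ne l$ is therefore $O(L^C\Lambda^3\sqrt{\omega\Lambda})$, which is negligible. By (2), each diagonal term $\mathbb E[\frac Nk\chi_0(h_o)\Delta_i^2]$ is at most $L^CN/k$.

The density of $\mathbb P_o$ is at most $C\frac Nk\chi_0(h_o)$. Hence $\mathbb E_o(N^{-1}\sum_{i\ne o}\Delta_i)^2$ is negligible. By (7) and Cauchy–Schwarz, so is $\mathbb E_o[N^{-1}\sum_{i\ne o}\Delta_i\mid\mathcal E]$.

For the first inequality, choose $\chi\le\mathbf 1_I$ and $\mathbf 1_{x>1}\le\varphi(x)\le\mathbf 1_{x>0}$. For the second, choose $\chi\ge\mathbf 1_I$ and $\mathbf 1_{x>0}\le\varphi(x)\le\mathbf 1_{x>-1}$. ∎

### B.4 Many Rows Have Small Noise

**Lemma 9.** *There are a set $A\subset[N]\setminus\{o\}$ and a constant $a=a(\eta)$ such that*

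$$
\mathbb P_o(\mathcal E,\ J_1\in A,\ D_{J_1}>0)\ge c. \tag{10}
$$

*Every $i\in A$ satisfies $w_i>0$, $\sigma_i=o(w_i)$, $|\beta_i|\le Czw_i$, and*

$$
\mathbb P_o(\mathcal E,\ |T_i|\le aw_i)\ge c,\qquad
k\,\mathbb E\min\{1,R_i(J)^2/w_i^2\}\le C\varepsilon. \tag{11}
$$

*Proof.* **Selecting the items.** For any fixed $S\subset[N]$, Hoeffding's inequality shows that the fraction of draws in $S$ is within $k^{-1/4}$ of $|S|/N$, except with probability $2e^{-2\sqrt k}=o(k/N)$. By symmetry of the draws,

$$
\mathbb P_o(J_1\in S\mid\mathcal E)=|S|/N+o(1). \tag{12}
$$

Let $p_i=\int_0^b\mathbb P_o(T_i+w_ih>-\sigma_i\mid\mathcal E)\,\nu(dh)\le1$, and let $A_0=\{i\neq o:p_i\ge\eta/4\}$. The first line of (6) and Lemma 8 give

$$
\mathbb P_o(W_{J_1}>W_o\mid\mathcal E)+|A_0|/N+\eta/4\ge1+\eta/2-o(1).
$$

By (12), it follows that $\mathbb P_o(J_1\in A_0,\ D_{J_1}>0\mid\mathcal E)\ge\eta/4-o(1)$. The second line of (6) and Lemma 8 give

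$$
\frac1N\sum_{i\ne o}\int_0^\ell\mathbb P_o(T_i>\sigma_i+tw_i\mid\mathcal E)\,e^t\,dt\le C\varepsilon. \tag{13}
$$

Choose a large constant $t_0\ge1$. Remove from $A_0$ the items for which the probability in (13) exceeds $\eta/8$ throughout $[t_0,t_0+1]$. Also remove those for which $\iota_i$ exceeds a large constant times $\varepsilon$. By (7) and (13), at most $\eta N/8$ items are removed. The remaining set $A$ satisfies (10), by (12).

For each $i\in A$ there are now $h\in[0,b]$ and $t\in[t_0,t_0+1]$ with

$$
\mathbb P_o(-\sigma_i-hw_i<T_i\le\sigma_i+tw_i\mid\mathcal E)\ge\eta/8. \tag{14}
$$

Set $a=b+t_0+1$ and $s_i=\sigma_i+|w_i|$. Then $\mathbb P_o(|T_i|\le as_i)\ge c$.

**A constant bound on the noise.** Apply Lemma 7 to $Z_o$ and $\xi_i$, using smooth majorants of $\frac Nk\mathbf 1_{h_o\in[0,b]}$ and $\mathbf 1_{|T_i|\le as_i}$. With $\gamma_i=km_i+(\alpha_i+\beta_i)z$, this yields

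$$
\int_{-1}^{b+1}\mathbb P\big(|\gamma_i+\beta_ih/z+\sigma_i\xi_i|\le(a+1)s_i\big)\,dh\ge c. \tag{15}
$$

Integrating in $h$ for fixed $\xi_i$ shows that $|\beta_i|\le Czs_i$.

Esseen's inequality [7] states that, for i.i.d. real variables $X_t$ and $s>0$,

$$
\sup_x\mathbb P\Big(x\le\sum_{t=1}^kX_t\le x+s\Big)\le C\big(k\,\mathbb E\min\{1,(X_1-X_2)^2/s^2\}\big)^{-1/2}.
$$

By (15), $\sigma_i\xi_i$ has probability at least $c$ of lying in some interval of length $s_i$. Thus, for an independent copy $J'$ of $J$,

$$
k\,\mathbb E\min\{1,(R_i(J)-R_i(J'))^2/s_i^2\}\le C. \tag{16}
$$

We use the symmetrization inequality $\mathbb P(|X-m|\ge t)\le2\,\mathbb P(|X-X'|\ge t)$, where $m$ is a median and $X'$ an independent copy. Together with (9) and (16), it gives

$$
\Lambda\sigma_i^2/s_i^2\le V_i(s_i)\le C\big(1+(\alpha_i^2+\beta_i^2)/s_i^2\big)\le CL.
$$

Hence $\sigma_i=o(|w_i|)$. The interval in (14) is nonempty, so $w_i>0$. The first part of (11) and the bound on $\beta_i$ follow.

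**The dependence on $\varepsilon$.** Write

$$
D_i/w_i=h_i+\kappa h_o+\zeta,\qquad\kappa=\beta_i/\alpha_i,\qquad\zeta=(\gamma_i+\sigma_i\xi_i)/w_i.
$$

Here $|\kappa|\le C$. Apply Lemma 7 to $(Z_o,Z_i)$ and $\xi_i$, with smooth minorants of the two inversion events, chosen as in Lemma 8. Since $\iota_i\le C\varepsilon$,

$$
\int_0^1\!\!\int_0^1\mathbb P\big(|\zeta|>x+|\kappa|y+\sigma_i/w_i\big)\,dx\,dy\le C\varepsilon.
$$

For $t\ge0$, the region $x+|\kappa|y<t$ has area at least $c\min\{1,t^2\}$ in the unit square. Therefore $\mathbb E\min\{1,\zeta^2\}\le C\varepsilon$.

Let $\phi$ be the characteristic function of $R_i(J)/w_i$. For $0\le s\le1$, we have $|\phi(s)|^k\ge\mathbb E\cos(s\zeta)\ge1-C_0\varepsilon$, for a constant $C_0$. If $C_0\varepsilon\le1/2$, then $k(1-|\phi(s)|^2)\le4C_0\varepsilon$. Integrating over $s$ and using $1-\frac{\sin x}{x}\ge\frac17\min\{1,x^2\}$ improves the right side of (16) to $C\varepsilon$. If $C_0\varepsilon>1/2$, then (16) already has this form. Symmetrization completes (11). ∎

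### B.5 Large Diagonals and Light Positive Tails

Define

$$
\psi(t)=\min\{t_+,L\}^3,\qquad\Psi_q=\frac1N\sum_{i\in A}\psi(T_i/w_i-q).
$$

Integrating the tail bound (13), and using $\sigma_i\le w_i$ and $L^3e^{-\ell}\le1$, gives

$$
\mathbb E_o[\Psi_1\mid\mathcal E]\le C\varepsilon. \tag{17}
$$

Let $\mathbf J^j$ be $\mathbf J$ with its first draw replaced by $j$. This replacement changes $h_o$ by at most $2z\omega$. Applying (4) near the endpoints of $[0,b]$ shows that, uniformly in $j$ and in functions $0\le f\le1$,

$$
N\,\mathbb E_o[f(\mathbf J)\mathbf 1_{J_1=j}]=\mathbb E_of(\mathbf J^j)+o(1). \tag{18}
$$

In particular, $\mathbb P_o(J_1=j)=(1+o(1))/N$. For a fresh uniform $J'$, two applications of (18) show that the laws of $(\mathbf J^{J'},J_1)$ and $(\mathbf J,J')$ are within $o(1)$ in total variation.

For $i\in A$, call $(i,j)$ *heavy* if $|R_i(j)|>w_i$. By (11), each row has at most $CN/k$ heavy pairs. Call $j$ *tame* if at most $Nk^{-1/2}$ of the pairs $(i,j)$ are heavy. All but $o(N)$ items are tame.

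By (8),

$$
\big|T_i(\mathbf J^j)-T_i(\mathbf J)-R_i(j)+R_i(J_1)\big|\le2\omega|\beta_i|\le w_i. \tag{19}
$$

Consequently, whenever $J_1$ and $j$ are tame,

$$
\Psi_4(\mathbf J^j)\le\Psi_1(\mathbf J)+2L^3k^{-1/2}. \tag{20}
$$

**Lemma 10.** *The set $A^+=\{i\in A:R_i(i)\ge z^2w_i/4\}$ has at least $cN$ elements.*

*Proof.* Consider the event that $\mathcal E$ holds, $i:=J_1\in A\setminus A^+$, and $D_i>0$. Draw a fresh $J'$. Outside a further event of $\mathbb P_o$-probability $o(1)$:

- $J_1$ and $J'$ are tame, and $(i,J')$ is not heavy;
- $\Psi_1\le L/2$, by (17);
- $Z_i\le z/2$.

The last assertion follows from (18) and (2), since every fixed $i\ne o$ satisfies $\mathbb P_o(Z_i>z/3)\le Cze^{-z^2/18}$.

On the remaining event, $T_i=D_i-w_ih_i>z^2w_i/2$. Equations (19) and (20) then give

$$
\psi\big(T_i(\mathbf J^{J'})/w_i-4\big)\ge cL^3,\qquad\Psi_4(\mathbf J^{J'})\le L.
$$

For any sample satisfying the second inequality, only $O(N/L^2)$ items of $A$ satisfy the first. Up to $o(1)$ in total variation, $i$ is uniform and independent of $\mathbf J^{J'}$. The event under consideration therefore has probability $o(1)$. By (10), $\mathbb P_o(J_1\in A^+)\ge c$, which proves the lemma. ∎

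**Lemma 11.** *We have*

$$
\frac1{N^2}\sum_{i\in A}\ \sum_{j\ \mathrm{tame}}\psi\big(R_i(j)/w_i\big)\le\frac{C\varepsilon}k.
$$

*Proof.* Put $\theta_{ij}=\psi(R_i(j)/w_i-a-6)$, which vanishes unless $(i,j)$ is heavy. Let $n_i$ count the indices $t$ for which $(i,J_t)$ is heavy. Then $\mathbb E_on_i\le C$.

By (11), (17) and Markov's inequality, there is a constant $C_1$ such that, for every $i\in A$, the event

$$
\mathcal F_i=\{|T_i|\le aw_i,\ \ \Psi_1\le C_1\varepsilon,\ \ n_i\le C_1,\ \ J_1\text{ tame},\ \ (i,J_1)\text{ not heavy}\}
$$

has $\mathbb P_o$-probability at least $c$. Define also

$$
\mathcal F'_{it}=\{\Psi_4\le2C_1\varepsilon,\ \ n_i\le C_1+1,\ \ \psi(T_i/w_i-4)\ge\theta_{iJ_t}\}.
$$

If $j$ is tame and $\mathbf J\in\mathcal F_i$, then (19) and (20) imply $\mathbf J^j\in\mathcal F'_{i1}$. So (18) gives $N\,\mathbb P_o(\mathcal F'_{i1},J_1=j)\ge c$. On the other hand, every sample satisfies

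$$
\frac1N\sum_{i\in A}\sum_{t=1}^k\theta_{iJ_t}\mathbf 1_{\mathcal F'_{it}}\le(C_1+1)\,\Psi_4\,\mathbf 1_{\Psi_4\le2C_1\varepsilon}\le C\varepsilon.
$$

Taking expectations and using symmetry of the draws gives $kN^{-2}\sum_{i\in A,\,j\text{ tame}}\theta_{ij}\le C\varepsilon$. The lemma follows from (11) and the inequality $\psi(x)\le C(\psi(x-a-6)+\min\{1,x^2\})$. ∎

### B.6 From Noise Bounds to Dimension

**Choosing an origin.** For $i\in A^+$, set

$$
\lambda_i=R_i(i)\ge cLw_i,\qquad e_i=(\alpha_iK_i+\beta_iK_o+R_i)/\lambda_i.
$$

Then $|\alpha_i|,|\beta_i|\le C\lambda_i/\sqrt L$ and $e_i(i)=1+o(1)$. By (R1) and (11),

$$
\mathbb E\big[|e_i(J)|\mathbf 1_{(i,J)\text{ not heavy}}\big]\le Ck^{-1/2}.
$$

Sort the tame items of $A^+$ by $\lambda_i$, and split them into a lower and an upper half. Each half has at least $cN$ items. Draw $n=\lceil k^{2/5}\rceil$ items $l_1,\dots,l_n$ independently and uniformly from the lower half.

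For $i$ uniform in the upper half, the probability that any of the pairs $(i,l_p)$, $(l_p,i)$ or $(l_p,l_q)$ with $p\ne q$ is heavy is $O(n^2/k)=o(1)$. Also, $k^{-1/2}=o(1/n)$. By Markov's inequality, we can therefore fix the $l_p$ and a subset $A'$ of the upper half, with $|A'|\ge cN$, such that for all $i\in A'$,

$$
\frac1n\sum_p|e_i(l_p)|\le\frac1n,\qquad
\frac1n\sum_p|e_{l_p}(i)|\le\frac1n,\qquad
\frac1{n^2}\sum_{p,q}|e_{l_p}(l_q)|\le\frac3n.
$$

All matrices below are indexed by $A'$. Let $\bar x=\frac1n\sum_px_{l_p}$ and $\Gamma_{ij}=\langle x_i-\bar x,x_j-\bar x\rangle$. Equation (9) gives

$$
\Gamma_{ij}=\lambda_i(e_i(j)-\bar e_i)-u_j,\qquad
\bar e_i=\frac1n\sum_qe_i(l_q),\qquad
u_j=\frac1n\sum_p\lambda_{l_p}\big(e_{l_p}(j)-\bar e_{l_p}\big).
$$

Here $|\bar e_i|\le1/n$ and $|u_j|\le4\min_{i\in A'}\lambda_i/n$. In particular, $\Gamma_{ii}=(1+o(1))\lambda_i$.

**Removing the original similarities.** Write $\Gamma_{ij}/\Gamma_{ii}=S_{ij}+M_{ij}$, where

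$$
S_{ij}=\frac{\alpha_iK_i(j)+\beta_iK_o(j)-\lambda_i\bar e_i-u_j}{\Gamma_{ii}},\qquad M_{ij}=\frac{R_i(j)}{\Gamma_{ii}}.
$$

The entries of $S$ are negligible, and

$$
N^{-2}\sum_{i,j}|S_{ij}|^3\le C(\omega/k+n^{-3})=o\big(1/(kL^3)\big). \tag{21}
$$

Its nuclear norm satisfies $\|S\|_*=o(N)$. Indeed, $(K_i(j))$ is a Gram matrix minus its diagonal, so its nuclear norm is at most $2\sum_i\|y_i\|^2=o(N\sqrt L)$ by (R2). In $S$, its rows are multiplied by factors $O(L^{-1/2})$. The other three terms have rank at most one and negligible entries.

Now consider the correlation matrix $H_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$. It is positive semidefinite, has unit diagonal, and has rank at most $d$.

The numbers $\Gamma_{ii}$ may vary widely, so let $q_i=\lfloor\log_2\Gamma_{ii}\rfloor$. For $q_i\le q_j$, define

$$
\hat S_{ij}=S_{ij}\sqrt{\Gamma_{ii}/\Gamma_{jj}},\qquad\hat M_{ij}=M_{ij}\sqrt{\Gamma_{ii}/\Gamma_{jj}}.
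$$

The multiplier is at most $\sqrt2$. For $q_i>q_j$, put $\hat S_{ij}=\hat S_{ji}$ and $\hat M_{ij}=\hat M_{ji}$. Then $H=\hat S+\hat M$.

Keeping only the entries with $q_j-q_i=m$ does not increase a nuclear norm. This follows from the identity $\mathbf 1_{q_j-q_i=m}=\int_0^1e^{2\pi\mathrm i(q_j-q_i-m)x}dx$, which expresses the operation as an average of multiplications by diagonal unitaries. For $m\ge0$, the multiplier on these entries is $2^{-m/2}$ times bounded row and column factors. Summing over $m$ gives

$$
\|\hat S\|_*\le C\|S\|_*=o(N).
$$

**Controlling negative entries.** Since $|H_{ij}|\le1$ and $\Gamma_{ii}\ge cLw_i$, Lemma 11 and (21) give

$$
\sum_{i,j}(H_{ij})_+^3\le\frac{C\varepsilon N^2}{kL^3}.
$$

By the Schur product theorem, the entrywise cube of $H$ is positive semidefinite, so $\sum_{i,j}H_{ij}^3\ge0$. Therefore

$$
\sum_{i,j}|H_{ij}|^3\le2\sum_{i,j}(H_{ij})_+^3\le\frac{C\varepsilon N^2}{kL^3}.
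$$

We have $|\hat S_{ij}|\le1/L$. Distinguishing whether or not $|\hat M_{ij}|\le2/L$ gives

$$
\hat M_{ij}^2\le4\min\{\hat M_{ij}^2,L^{-2}\}+4L|H_{ij}|^3.
$$

Sum over $i,j$, using (11) for the first term, to obtain $\|\hat M\|_F^2\le C\varepsilon N^2/(kL^2)$.

Finally, let $\Pi$ be the orthogonal projection onto the range of $H$. Then

$$
cN\le\operatorname{tr}H=\operatorname{tr}(\Pi H)\le\|\hat S\|_*+\sqrt d\,\|\hat M\|_F\le o(N)+CN\sqrt{\frac{d\varepsilon}{kL^2}}.
$$

Hence $d\ge ckL^2/\varepsilon$. ∎

## C Proofs of Propositions 4, 5 and 6

### C.1 Proposition 4

Let $q=\lceil5ks/\varepsilon\rceil$. Append $s$ blocks of $q$ coordinates. In each block, give each item $\sqrt w$ times an independent, uniformly chosen basis vector.

Fix a resolved collection. Each member's score increases by at least $sw$. The score of a non-member $i$ increases by $wm_i$, where $m_i\sim\mathrm{Binomial}(ks,1/q)$. Call $i$ an *intruder* if $m_i\ge1$ and its new score is at least $\tau_k$. The expected number of intruders is at most

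$$
k\sum_{t\ge1}4^t\frac{(\varepsilon/5)^t}{t!}=k(e^{4\varepsilon/5}-1)\le\varepsilon k.
$$

A non-member that is not an intruder has new score at most $\tau_1$, so it ranks behind every member. If it lies outside $\mathrm{Rec}_{\mathcal Y}$, it also ranks behind every element of $\mathrm{Rec}_{\mathcal Y}$. The number of errors in each list is therefore at most the number of intruders. Average over collections and fix codes attaining at most the expected count. ∎

### C.2 Proposition 5

Let $m=\lceil64kL\rceil$. Append $\sqrt\lambda\,v_i$ to each item of $A$, where the $v_i$ are independent and uniform on $\{\pm m^{-1/2}\}^m$. Append zero to the other items. For fixed $U$, Hoeffding's inequality and a union bound show that, with probability at least $1-2Ne^{-m/(32k)}\ge1-2/N$,

$$
\Big|\sum_{j\in(U\cap A)\setminus\{i\}}\langle v_i,v_j\rangle\Big|<\frac14\qquad\text{for all }i\in A.
$$

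Fix vectors for which this holds for at least a fraction $1-2/N$ of the collections.

Append one more coordinate, equal to $\gamma-\lambda/(2k\gamma)$ on $A$ and to $\gamma$ elsewhere. As $\gamma\to\infty$, it shifts the scores in $A$ by $-\lambda/2+o(1)$ relative to the others.

Take $\lambda$ large and then $\gamma$ large. On the collections above, members in $A$ rank first, non-members in $A$ rank last, and the items outside $A$ keep their order. Thus $U\cap A\subset\mathrm{Top}_{\mathcal X}(U)$ and $\mathrm{Rec}_{\mathcal Y}(U)\setminus A\subset\mathrm{Rec}_{\mathcal X}(U)$. Taking expectations proves both bounds. ∎

### C.3 Proposition 6

We use the moment curve, as in [15], within random blocks. Assign each item independently and uniformly to one of $q=\lceil2k/\varepsilon\rceil$ blocks of three coordinates. Form $x_i$ by appending $\lambda(1-2i^2,4i,-2)$ to $y_i$ in its block, with zeros elsewhere. Form $x'_j$ in the same way from $(1,j,j^2)$.

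Within a block, the added similarity is $\lambda(1-2(i-j)^2)$. It equals $\lambda$ when $i=j$ and is at most $-\lambda$ otherwise.

For large $\lambda$, every member that shares its block with no other member belongs to the top $k$. Scores of non-members never increase, and they are unchanged in blocks containing no member. So the original recommendations in those blocks survive. The expected sum of the two losses is at most $2k/q\le\varepsilon$, and some assignment attains this bound. ∎

## D Proof of Theorem 3

**(a)** The inequality follows from Theorem 2 with $\varepsilon=1$ and arbitrary fixed $\eta$. For attainability, let $A$ consist of the $\lfloor pN\rfloor$ items least likely to belong to $\mathrm{Rec}_{\mathcal Y}(U)$. Then $\mathbb E|\mathrm{Rec}_{\mathcal Y}(U)\cap A|\le pk$, and Proposition 5 applies.

**(b)** The two scores sum to at least $4/3$, so Theorem 2 gives the lower bound with an absolute constant.

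For the upper bound, use the notation of Appendix B.1 and set $w=1/z$ and $s=\lceil5z\sqrt L\rceil\le8L$. We check that $U$ is $(w,s)$-resolved with high probability.

By (2), all $|Z_i|$ are at most $2\sqrt L$ with high probability. A member has score $Z_i+\|y_i\|^2\ge-2\sqrt L$, which gives the second condition.

By (4), with high probability the $k$-th non-member has height at least $-1/10$. By (3), (4) and a union bound, also with high probability,

$$
\#\{i:h_i\ge-t-\tfrac1{10}\}\le(1+o(1))\,e^{t+1/10}k\le4^tk
$$

for all integers $1\le t<\ell$. For $t\ge\ell$, (3) and Markov's inequality bound the total probability of exceeding $4^tk$ by $Cz\sum_{t\ge\ell}(e/4)^t=o(1)$. This gives the first condition.

Proposition 4, applied with $\varepsilon/2$, now makes both scores at least $1-\varepsilon$ in dimension $r+O(kL^2/\varepsilon)$. ∎
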